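\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\duality}[2]{\langle #1,#2\rangle}
\newcommand{\sysnode}{\Sigma(A,B,C,\mathbf{G})}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Rg}{Rg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
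\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability and $L^p$-controllability]{BIBO Stability and $L^p$-Controllability: The Exponents That Force Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arora and Wierzba showed that a bounded-input bounded-output (BIBO) stable system node is exponentially stable if it is $L^\infty$-null-controllable and finally observable in finite time. We determine when $L^\infty$-null-controllability can be replaced by $L^p$-null-controllability. For a non-zero Hilbert input space this is possible exactly when $p=2$ or $p=\infty$. If all Banach input spaces are allowed, only $p=\infty$ remains. For every finite $p\ne2$ we construct a single-input transport equation on $L^p$ of the circle that is exactly $L^p$-controllable, exactly observable, and BIBO stable, but whose semigroup grows exponentially. It is built from a Fourier multiplier that has $1$ in its spectrum on $L^p$, although its powers decay geometrically from $L^s$ to $L^p$ for every $s>p$. We also show that, for $1<p<\infty$, a counterexample with finitely many inputs must have an infinite-dimensional output space and a complemented copy of $\ell^p$ in its state space.
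\end{abstract}

\maketitle

\section{Introduction}

For a controllable and observable finite-dimensional system
\[
  \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
stability can be read off from the outside. If the system is bounded-input bounded-output (BIBO) stable, then $e^{tA}$ decays exponentially. In infinite dimensions, controllability involves a choice of function space for the controls, and the equation often dictates this choice. For instance, a boundary controlled transport equation on $L^p$ needs $L^p$-inputs to reach all of its states. BIBO stability, on the other hand, concerns bounded inputs only.

The known infinite-dimensional versions of the classical result use the same input norm in both hypotheses. For $L^2$-inputs and Hilbert spaces they are due to Rebarber~\cite{Rebarber} and to Weiss and Rebarber~\cite{WeissRebarber}. For $L^p$-inputs and Banach spaces, see~\cite{CLMR} and~\cite[Theorem~8.2.11]{Staffans}. BIBO stability of system nodes was introduced in~\cite{SWZ}, and Arora and Wierzba~\cite[Proposition~3.7]{AW} recently proved the case $p=\infty$ of the implication
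\begin{equation}\label{eq:Ip}\tag{$\mathrm I_p$}
  \left.
  \begin{array}{l}
    L^\infty\text{-BIBO stable}\\
    L^p\text{-null-controllable in finite time}\\
    L^r\text{-finally observable in finite time for some }r\in[1,\infty]
  \end{array}
  \right\}
  \Longrightarrow\ \text{exponentially stable}.
\end{equation}
In their result the observation exponent is free, while the control exponent is tied to the BIBO norm. We ask whether this tie is necessary.

The existing counterexamples do not decide the question. Those in~\cite[Examples~3.4 and~3.6]{AW} concern approximate controllability. The standard Banach space examples with a bounded transfer function but no exponential stability take $B=C=\id$ and exploit the failure of the Gearhart--Pr\"uss theorem; see~\cite{CLMR}. By~\cite[Proposition~3.2]{AW}, such systems are never BIBO stable.

\subsection{Contributions}

Our main conclusion is Theorem~\ref{thm:range}. For systems with a given non-zero Hilbert input space, and in particular for single-input systems,
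\[
  \eqref{eq:Ip}\text{ holds}\quad\Longleftrightarrow\quad p=2\ \text{ or }\ p=\infty .
\]
Thus the implication fails at every exponent between two at which it holds. The results behind this statement are arranged in three groups.

\begin{enumerate}[\upshape (1)]
  \item \textbf{Fourier multipliers} (Section~\ref{sec:multipliers}).
  For every finite $p\ne2$ there is a multiplier on $L^p$ of the circle that has $1$ in its spectrum and whose powers decay geometrically from $L^s$ to $L^p$ for every $s>p$ (Theorem~\ref{thm:multiplier}). For $1<p<2$, even the weak type $(p,p)$ norms of its powers decay geometrically.

  \item \textbf{BIBO stability with exponential growth} (Section~\ref{sec:examples}).
  \begin{enumerate}[\upshape (a)]
    \item For every finite $p\ne2$, implication~\eqref{eq:Ip} fails for a single-input system on $L^p$ that is exactly $L^p$-controllable and whose output is the whole state (Theorem~\ref{thm:single-input}). This system maps $L^s$ boundedly to $L^s$ for every $s>p$.
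    \item For $p=2$, the implication fails for an input space isomorphic to $L^q$, for each $q\in(2,\infty)$ (Example~\ref{ex:two}).
  \end{enumerate}

  \item \textbf{Conditions that restore exponential stability} (Section~\ref{sec:positive}).
  \begin{enumerate}[\upshape (a)]
    \item Implication~\eqref{eq:Ip} holds if the state space is a Hilbert space, or if $p=2$ and the input space is a Hilbert space (Theorem~\ref{thm:positive}(a)).
    \item For $1<p<\infty$ and finitely many inputs, it holds if the state space contains no complemented copy of $\ell^p$, or if there are finitely many outputs (Theorem~\ref{thm:positive}(b),(c)). In this range, neither feature of the single-input counterexample can therefore be avoided.
  \end{enumerate}
\end{enumerate}

\subsection{Notation}

We mostly follow~\cite{AW}. Banach spaces are complex, $\bbR_+=[0,\infty)$, and $\bbC_\alpha=\{\lambda\in\bbC:\re\lambda>\alpha\}$. A prime marks a dual space, a Banach space adjoint, or a conjugate exponent. We write $\norm{\cdot}_p$ for $L^p$- and $\ell^p$-norms and $\norm{\cdot}_{s\to p}$ for the operator norm from $L^s$ to $L^p$. The letter $c$ denotes positive constants that may change from line to line, and $c_p$ denotes such a constant that depends on $p$ only.

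The circle $\bbS=\bbR/\bbZ$ and its powers carry their Haar probability measures. For $\gamma\in\bbZ^d$ put $e_\gamma(\xi)=e^{2\pi i\gamma\cdot\xi}$. A \emph{multiplier} on $L^p(\bbS^d)$, $p<\infty$, is a bounded operator $K$ with $Ke_\gamma=\widehat K(\gamma)e_\gamma$ for all $\gamma$. The function $\widehat K$ is its \emph{symbol}.

\subsection{System nodes, controllability, and observability}

Let $A$ generate a $C_0$-semigroup $\bbT$ on $X$, with growth bound $\omega_0(\bbT)$, domain $X_1$, and extrapolation space $X_{-1}$. The extensions to $X_{-1}$ are $A_{-1}$ and $\bbT_{-1}$. Exponential stability means $\omega_0(\bbT)<0$. A \emph{system node} $\sysnode$ on $(U,X,Y)$ consists of $A$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and an analytic function $\mathbf G\colon\bbC_{\omega_0(\bbT)}\to\calL(U,Y)$ with
\[
  \mathbf G(\lambda)-\mathbf G(\beta)=C\bigl[(\lambda-A_{-1})^{-1}-(\beta-A_{-1})^{-1}\bigr]B .
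\]
On pairs $(x,v)\in X\times U$ with $A_{-1}x+Bv\in X$, set
$C\&D(x,v)=C[x-(\beta-A_{-1})^{-1}Bv]+\mathbf G(\beta)v$.
Starting from the zero state, an input $u\in L^1_{\mathrm{loc}}(\bbR_+;U)$ produces the state and the distributional output
\[
  x(t)=\Phi_tu\coloneqq\int_0^t\bbT_{-1}(t-\sigma)Bu(\sigma)\dx\sigma,
  \qquad
  y=\frac{\mathrm d^2}{\mathrm dt^2}\,C\&D\int_0^t(t-\sigma)\bigl(x(\sigma),u(\sigma)\bigr)\dx\sigma .
\]
For $u\in\mathrm C_c^\infty((0,\infty);U)$ the solution is classical and $y(t)=C\&D(x(t),u(t))$; see~\cite[Section~4.7]{Staffans}. The input maps satisfy
\begin{equation}\label{eq:composition}
  \Phi_{t+\sigma}u=\bbT_{-1}(\sigma)\Phi_tu+\Phi_\sigma\bigl(u(t+\cdot)\bigr).
\end{equation}

As in~\cite{SWZ}, the node is \emph{$L^\infty$-BIBO stable} if there is $c>0$ such that every $u\in L^\infty_{\mathrm{loc}}(\bbR_+;U)$ has its output in $L^\infty_{\mathrm{loc}}(\bbR_+;Y)$, with
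\[
  \norm{y}_{L^\infty([0,t];Y)}\le c\norm{u}_{L^\infty([0,t];U)}\qquad(t>0).
\]
It is \emph{$\mathrm C^\infty$-BIBO stable} if this is required only for $u\in\mathrm C_c^\infty((0,\infty);U)$.

The operator $B$ is \emph{$L^p$-admissible} if $\Phi_\tau$ maps $L^p([0,\tau];U)$ boundedly into $X$. In that case the node is \emph{exactly $L^p$-controllable} in time $\tau$ if $\Rg\Phi_\tau=X$, and \emph{$L^p$-null-controllable} in time $\tau$ if $\Rg\bbT(\tau)\subseteq\Rg\Phi_\tau$. The operator $C$ is \emph{$L^r$-admissible} if $\Psi_\tau x\coloneqq C\bbT(\cdot)x$ extends to a bounded map from $X$ to $L^r([0,\tau];Y)$. In that case the node is \emph{exactly $L^r$-observable} in time $\tau$ if $\norm x\le c\norm{\Psi_\tau x}_r$ for all $x$, and \emph{$L^r$-finally observable} in time $\tau$ if $\norm{\bbT(\tau)x}\le c\norm{\Psi_\tau x}_r$ for all $x$. Admissibility is thus part of each of these notions, as it is in~\cite{AW}. They all persist when $\tau$ is increased.

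Our examples are \emph{full-state nodes}, by which we mean that $Y=X$, $C=\id$, and $\mathbf G(\lambda)=(\lambda-A_{-1})^{-1}B$. Then $C\&D(x,v)=x$. If $B$ is $L^p$-admissible with $p<\infty$ and $u\in L^p_{\mathrm{loc}}(\bbR_+;U)$, the state is continuous in $X$ by~\cite[Proposition~2.3]{Weiss}, and it coincides with the output. If $\bbT$ is a group, a full-state node is exactly $L^r$-observable in every time and for every $r\in[1,\infty]$.

\section{Fourier multipliers with geometrically decaying powers}
\label{sec:multipliers}

The single-input counterexamples need an operator that is unstable on $L^p$, but whose instability cannot be detected with slightly more integrable functions.

\begin{theorem}\label{thm:multiplier}
Let $p\in[1,\infty)$ with $p\ne2$, and let $\eps\in(0,\frac12]$. There is a multiplier $K$ on $L^p(\bbS)$ such that $1\in\sigma(K)$ and
\begin{equation}\label{eq:decay}
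  \sup_{k\ge0}\ \eps^{-k}\norm{K^k}_{s\to p}<\infty\qquad\text{for every }s\in(p,\infty].
\end{equation}
If $1<p<2$, one can arrange in addition that $\sup_{k\ge0}\eps^{-k}\norm{K^k}_{\calL(L^p,L^{p,\infty})}<\infty$.
\end{theorem}

The theorem combines two classical effects. The first is the Wiener--Pitt phenomenon~\cite{WienerPitt}, studied for $L^p$-multipliers by Igari~\cite{Igari} and Zafran~\cite{Zafran73}: the spectrum of a multiplier can be larger than the closure of the range of its symbol. For $p<2\le s$, estimate~\eqref{eq:decay} only asks for a small symbol, so this part of the theorem belongs to that circle of results. In the other cases a bound on the symbol is not enough. The second effect is Zafran's discovery of multipliers of weak type $(p,p)$, $1<p<2$, that are unbounded on $L^p$; see~\cite{Zafran75} and~\cite{CowlingFournier}. Step~1 in the proof of Lemma~\ref{lem:block} follows the idea of those constructions, namely to superpose kernels of very different scales. What we need in addition is a gap between weak and strong norms that grows exponentially along the powers of one bounded multiplier.

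The main case is $p>2$, for which we use three lemmas. For such $p$ and a bounded function $f$ on a probability space, put
\[
  [f]_p\coloneqq\norm f_\infty^{1-2/p}\norm f_2^{2/p},
  \qquad\text{so that}\qquad
  \norm f_2\le\norm f_p\le[f]_p .
\]

\begin{lemma}\label{lem:lacunary}
Let $2<p<\infty$, let $\mathcal N$ be a finite set of powers of two, and let $0\le z_N\le N^{1/p}$ for $N\in\mathcal N$. Then
\[
  \Bigl(\sum_{N\in\mathcal N}z_N\Bigr)^p\le c_p\sum_{N\in\mathcal N}N^{1-2/p}z_N^2 .
\]
\end{lemma}

\begin{proof}
Let $S$ be the sum on the right. We may assume $S>0$. Use $z_N\le N^{1/p}$ for $N\le S$ and $z_N\le S^{1/2}N^{1/p-1/2}$ for $N>S$. Each of the two resulting geometric sums is at most $c_pS^{1/p}$.
\end{proof}

The next lemma produces the required behaviour for one power at a time.

\begin{lemma}\label{lem:block}
Let $2<p<\infty$, $\eta\in(0,1)$, and $n\in\bbN$. There are $d\in\bbN$ and a multiplier $M$ on $L^p(\bbS^d)$ with $\widehat M(0)=0$ such that
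\[
  \norm M_{p\to p}\le1,\qquad \norm M_{2\to2}\le\eta,\qquad \norm{M^n}_{p\to p}>e^{-n},
\]
and
\[
  \norm{M^kf}_p\le c_p\eta^k[f]_p\qquad\text{for all }k\ge1\text{ and }f\in L^\infty(\bbS^d).
\]
\end{lemma}

\begin{proof}
For each power of two $N$, let $P_N=\sum_{l=0}^{N-1}\pm e_l$ be the Rudin--Shapiro polynomial, which satisfies $\norm{P_N}_\infty\le\sqrt{2N}$; see~\cite{Rudin}. Put $R_Nf=N^{1/p-1/2}P_N*f$. For $k\ge1$, the kernel of $R_N^k$ has $N$ non-zero Fourier coefficients, each of modulus at most $N^{1/p-1/2}$. Its $L^1$-norm is bounded by its $L^2$-norm, and hence
\begin{equation}\label{eq:RN}
  \norm{R_N^k}_{2\to2}\le N^{1/p-1/2},\qquad \norm{R_N^k}_{\infty\to\infty}\le N^{1/p}\qquad(k\ge1).
\end{equation}

\emph{Step 1: a multiplier of large norm.}
Let $N_1,\dots,N_J$ be powers of two. For a function $f$ of $(\theta,\xi)\in\bbS^J\times\bbS^J$, define
\[
  f_j(\xi)=\int_{\bbS^J}f(\theta,\xi)e^{-2\pi i\theta_j}\dx\theta,
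  \qquad
  (Zf)(\theta,\xi)=\sum_{j=1}^Je^{2\pi i\theta_j}(R_{N_j}f_j)(\xi),
\]
where $R_{N_j}$ acts in the variable $\xi_j$ only. Then $Z$ is a multiplier with $\widehat Z(0)=0$ and $\norm Z_{2\to2}\le1$. Fix $J$ with $J^{1/2-1/p}\ge7/\eta$. We claim that there is $N_0$ such that
\begin{equation}\label{eq:Zlarge}
  \norm Z_{p\to p}\ge1/\eta\qquad\text{whenever }N_1,\dots,N_J\ge N_0 .
\end{equation}

The Dirichlet kernel $D_N=P_N*P_N=\sum_{l=0}^{N-1}e_l$ has real part at least $N/2$ for $\abs\xi\le1/(6N)$. Therefore $\norm{D_N}_p\ge\frac14N^{1-1/p}$. Moreover, $\abs{D_N(\xi)}\le1/(2\abs\xi)$ for $0<\abs\xi\le\frac12$. The functions
\[
  a_N=N^{1/2-1/p}P_N/\norm{D_N}_p,\qquad b_N=D_N/\norm{D_N}_p
\]
thus satisfy
\[
  R_Na_N=b_N,\qquad\norm{a_N}_\infty\le6,\qquad\norm{b_N}_p=1,\qquad\abs{b_N(\xi)}\le2N^{1/p-1}/\abs\xi .
\]
We test $Z$ on $f=\sum_je^{2\pi i\theta_j}f_j$ with $f_j(\xi)=a_{N_j}(\xi_j)\prod_{l\ne j}b_{N_l}(\xi_l)$. All the functions $R_{N_j}f_j$ equal $\prod_lb_{N_l}(\xi_l)$, so
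\[
  \norm{Zf}_p=\Bigl\lVert\sum_je^{2\pi i\theta_j}\Bigr\rVert_p\ge J^{1/2}.
\]
In contrast, the $f_j$ are almost disjointly supported. For $\delta\in(0,\frac12)$, the sets
\[
  E_j=\{\xi:\abs{\xi_j}>\delta\text{ and }\abs{\xi_l}\le\delta\text{ for all }l\ne j\}
\]
are pairwise disjoint. We have $\norm{f_j}_p\le6$ and
\[
  \norm{f_j\one_{E_j^c}}_p\le6(2\delta)^{1/p}+12J\delta^{-1}N_0^{1/p-1}.
\]
Choose first $\delta$ and then $N_0$ so that the right-hand side is at most $1/J$. Then $\norm f_p\le6J^{1/p}+1\le7J^{1/p}$, which proves~\eqref{eq:Zlarge}.

\emph{Step 2: a uniform bound for products.}
Choose pairwise distinct numbers $N_{i,j}\ge N_0$ of the form $2^{2^m}$, for $1\le i\le n$ and $1\le j\le J$. By uniqueness of binary expansions, different subfamilies of these numbers have different products. Split the variables of $\bbS^d$, $d=2Jn$, into $n$ groups $(\theta_{i,j},\xi_{i,j})_{j\le J}$. Let $Z_i$ be the operator from Step~1 for $N_{i,1},\dots,N_{i,J}$, acting in the $i$th group. The $Z_i$ commute. Fubini's theorem and testing on tensor products give
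\begin{equation}\label{eq:tensor}
  \beta_i\coloneqq\norm{Z_i}_{p\to p}\ge1/\eta,\qquad\norm{Z_1\cdots Z_n}_{p\to p}=\beta_1\cdots\beta_n .
\end{equation}
We show that, for every non-empty $I\subseteq\{1,\dots,n\}$ and all exponents $k_i\ge1$,
\begin{equation}\label{eq:monomial}
  \Bigl\lVert\prod_{i\in I}Z_i^{k_i}f\Bigr\rVert_p\le c_p[f]_p\qquad(f\in L^\infty(\bbS^d)).
\end{equation}

Normalise $\norm f_\infty=1$. For $\nu\in\{1,\dots,J\}^I$, put $N_\nu=\prod_{i\in I}N_{i,\nu_i}$ and $\chi_\nu=\prod_{i\in I}e_1(\theta_{i,\nu_i})$. Let $f_\nu$ be the coefficient of $\chi_\nu$ in the Fourier expansion of $f$ with respect to the variables $\theta_{i,j}$, $i\in I$, $j\le J$. Then $\norm{f_\nu}_\infty\le1$ and $\sum_\nu\norm{f_\nu}_2^2\le\norm f_2^2$. By the definition of $Z_i$,
\[
  \prod_{i\in I}Z_i^{k_i}f=\sum_\nu\chi_\nu g_\nu,
  \qquad
  g_\nu=\Bigl(\prod_{i\in I}R_{N_{i,\nu_i}}^{k_i}\Bigr)f_\nu,
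\]
where the $i$th factor acts in the variable $\xi_{i,\nu_i}$. From~\eqref{eq:RN} we obtain
\[
  \norm{g_\nu}_\infty\le N_\nu^{1/p},\qquad\norm{g_\nu}_2\le N_\nu^{1/p-1/2}\norm{f_\nu}_2 .
\]
The $N_\nu$ are pairwise distinct powers of two, so Lemma~\ref{lem:lacunary} applies at almost every point. After integration it gives
\[
  \int\Bigl(\sum_\nu\abs{g_\nu}\Bigr)^p
  \le c_p\sum_\nu N_\nu^{1-2/p}\norm{g_\nu}_2^2
  \le c_p\norm f_2^2=c_p[f]_p^p .
\]
This proves~\eqref{eq:monomial}.

\emph{Step 3: from products to powers.}
For unimodular numbers $z_1,\dots,z_n$, set $M_z=\frac1n\sum_{i=1}^nz_iZ_i/\beta_i$. Then $\widehat M_z(0)=0$, $\norm{M_z}_{p\to p}\le1$, and $\norm{M_z}_{2\to2}\le\eta$. The power $M_z^k$ is an average of $n^k$ terms, each of which is a product as in~\eqref{eq:monomial} times a scalar of modulus at most $\eta^k$. Hence $\norm{M_z^kf}_p\le c_p\eta^k[f]_p$. Finally, integration over all $z$ with respect to Haar measure yields
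\[
  \int\overline{z_1\cdots z_n}\,M_z^n\dx z=\frac{n!}{n^n}\,\frac{Z_1\cdots Z_n}{\beta_1\cdots\beta_n}.
\]
By~\eqref{eq:tensor}, some $z$ satisfies $\norm{M_z^n}_{p\to p}\ge n!/n^n>e^{-n}$. Take $M=M_z$.
\end{proof}

To place all these multipliers on one circle, we use a classical lacunary substitution; compare~\cite{Meyer}. We include the short proof.

\begin{lemma}\label{lem:transfer}
Let $1\le p<\infty$ and $m_1,m_2,\ldots\in\bbN$. There are $\lambda_1,\lambda_2,\ldots\in\bbN$ with the following properties.
\begin{enumerate}[\upshape (a)]
  \item The map $\gamma\mapsto\sum_l\lambda_l\gamma_l$ is injective on the finitely supported integer sequences with $\abs{\gamma_l}\le m_l$ for all $l$.
  \item If $h$ is a trigonometric polynomial on $\bbS^{\bbN}$ of degree at most $m_l$ in the $l$th variable for all $l$, then $h^\circ(t)\coloneqq h(\lambda_1t,\lambda_2t,\dots)$ satisfies $\frac12\norm h_p\le\norm{h^\circ}_p\le2\norm h_p$.
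\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_1=1$. Given $\lambda_1,\dots,\lambda_{l-1}$, let $D=\sum_{j<l}m_j\lambda_j$. Let $E$ be the space of trigonometric polynomials on $\bbS^2$ of degrees at most $D$ and $m_l$ in the two variables. For continuous $g$ on $\bbS^2$ we have $\int g(t,\lambda t)\dx t\to\iint g$ as the integer $\lambda$ tends to infinity, because this holds for characters. Apply this to $g=\abs h^p$ with $h\in E$. The unit sphere of $E$ is compact in the supremum norm, so there is $\lambda_l>2D$ such that
\[
  2^{-2^{-l}}\norm h_p\le\norm{t\mapsto h(t,\lambda_lt)}_p\le2^{2^{-l}}\norm h_p\qquad(h\in E).
\]
The inequalities $\lambda_l>2D$ give~(a). For~(b), substitute one variable at a time, apply the last estimate with the later variables frozen, and integrate over these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiplier}]
\emph{The case $p>2$.}
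Put $\eta=\eps/e$, and for each $n$ let $M_n$ be the multiplier on $L^p(\bbS^{d_n})$ from Lemma~\ref{lem:block}. Choose a trigonometric polynomial $g_n$ with $\norm{g_n}_p=1$ and $\norm{M_n^ng_n}_p>e^{-n}$. Let $F_n$ be convolution with a product Fej\'er kernel $\varphi_n$ on $\bbS^{d_n}$. We take its degree at least that of $g_n$ and so large that
\begin{equation}\label{eq:fejer}
  \norm{(M_nF_n)^ng_n}_p>e^{-n}.
\end{equation}
Identify $\prod_n\bbS^{d_n}$ with $\bbS^\bbN$, and apply Lemma~\ref{lem:transfer} with the degree of $\varphi_n$ as the bound for each variable of the $n$th factor. Let $\Lambda_n\in\bbN^{d_n}$ collect the corresponding integers $\lambda_l$, and let $\Gamma_n$ be the set of non-zero frequencies of $\varphi_n$. The integers $\Lambda_n\cdot\gamma$, for $n\in\bbN$ and $\gamma\in\Gamma_n$, are non-zero and pairwise distinct. Define a multiplier $K_0$ on $L^2(\bbS)$ by
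\[
  \widehat K_0(\Lambda_n\cdot\gamma)=\widehat M_n(\gamma)\widehat\varphi_n(\gamma)\qquad(n\in\bbN,\ \gamma\in\Gamma_n)
\]
and $\widehat K_0=0$ elsewhere. Then $\norm{K_0}_{2\to2}\le\eta$.

For $f\in L^2(\bbS)$ and $\xi\in\bbS^{d_n}$, set
\[
  f_n(\xi)=\int_\bbS\bigl(\varphi_n(\xi-t\Lambda_n)-1\bigr)f(t)\dx t
  =\sum_{\gamma\in\Gamma_n}\widehat\varphi_n(\gamma)\widehat f(\Lambda_n\cdot\gamma)e_\gamma(\xi).
\]
Since $\varphi_n\ge0$ and $\int\varphi_n(\xi-t\Lambda_n)\dx t=1$, we have
\begin{equation}\label{eq:fn}
  \sup_n\norm{f_n}_\infty\le2\norm f_\infty,\qquad
  \sum_n\norm{f_n}_2^2\le\norm f_2^2,\qquad
  \sum_n\norm{f_n}_p^p\le2^p\norm f_p^p .
\end{equation}
The second estimate is Bessel's inequality, and the third follows from the first two by the Riesz--Thorin theorem.

Comparing Fourier coefficients shows that, for $k\ge1$,
\[
  K_0^kf=\sum_nh_n^\circ\quad\text{in }L^2(\bbS),\qquad\text{where }h_n=F_n^{k-1}M_n^kf_n .
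\]
On $\prod_n\bbS^{d_n}$, the functions $h_n$ are independent and have mean zero. For finite sums of such functions, Rosenthal's inequality~\cite[Theorem~3]{Rosenthal} states that
\[
  \Bigl\lVert\sum_nh_n\Bigr\rVert_p\le c_p\Bigl(\sum_n\norm{h_n}_p^p\Bigr)^{1/p}+c_p\Bigl(\sum_n\norm{h_n}_2^2\Bigr)^{1/2}.
\]
The $F_n$ are contractions on $L^p$ and $L^2$. Lemma~\ref{lem:transfer}(b) and Fatou's lemma therefore give
\begin{equation}\label{eq:K0}
  \norm{K_0^kf}_p\le c_p\Bigl(\sum_n\norm{M_n^kf_n}_p^p\Bigr)^{1/p}+c_p\eta^k\norm f_2 .
\end{equation}
As $\norm{M_n}_{p\to p}\le1$, the third estimate in~\eqref{eq:fn} shows that $K_0$ is bounded on $L^p(\bbS)$. The first two give $\sum_n[f_n]_p^p\le2^{p-2}[f]_p^p$, so that~\eqref{eq:K0} and Lemma~\ref{lem:block} yield $\norm{K_0^kf}_p\le c_p\eta^k[f]_p$.

On the other hand, $K_0^ng_n^\circ=((M_nF_n)^ng_n)^\circ$. By~\eqref{eq:fejer} and Lemma~\ref{lem:transfer}(b), we have $\norm{K_0^n}_{p\to p}\ge\frac14e^{-n}$ for every $n$. Thus $K_0$ has a spectral value $\mu$ on $L^p(\bbS)$ with $\abs\mu\ge1/e$. The multiplier $K=K_0/\mu$ satisfies $1\in\sigma(K)$ and
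\begin{equation}\label{eq:restricted}
  \norm K_{2\to2}\le\eps,\qquad\norm{K^kf}_p\le c_p\eps^k[f]_p\qquad(k\ge0,\ f\in L^\infty(\bbS)).
\end{equation}

It suffices to prove~\eqref{eq:decay} for $p<s<\infty$. Given $\norm f_s\le1$, put $f^{(0)}=f\one_{\{\abs f\le1\}}$ and $f^{(j)}=f\one_{\{2^{j-1}<\abs f\le2^j\}}$ for $j\ge1$. Chebyshev's inequality gives $[f^{(j)}]_p\le2^j2^{-(j-1)s/p}$. These bounds are summable, and so~\eqref{eq:restricted} implies~\eqref{eq:decay}.

\emph{The case $1<p<2$.}
Let $K$ be the adjoint of the multiplier just constructed for $p'$. It is a multiplier on $L^p(\bbS)$ with $1\in\sigma(K)$. For $f\in L^p(\bbS)$ and $a>0$, let $E=\{\abs{K^kf}>a\}$. With a suitable $g$ of modulus $\one_E$, estimate~\eqref{eq:restricted} gives
\[
  a\abs E\le\int g\,K^kf=\int f\,(K')^kg\le c_p\eps^k\norm f_p\abs E^{1/p'} .
\]
This is the asserted weak type bound. Since also $\norm{K^k}_{2\to2}\le\eps^k$, the Marcinkiewicz theorem shows that $\sup_k\eps^{-k}\norm{K^k}_{s\to s}<\infty$ for $p<s<2$. This implies~\eqref{eq:decay}.

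\emph{The case $p=1$.}
Here classical Riesz products suffice. For $0<a\le\frac12$, let
\[
  \mu_a=\prod_{j\ge1}\bigl(1+2a\cos(2\pi4^j\xi)\bigr).
\]
This is a singular probability measure~\cite[Section~V.7]{Zygmund}. Its Fourier coefficient equals $a^{\abs S}$ at the integers $\sum_{j\in S}\pm4^j$, for finite $S\subseteq\bbN$, and vanishes elsewhere. Put $K_0f=\mu_\eps*f-\widehat f(0)$. Then $K_0^kf=\mu_{\eps^k}*f-\widehat f(0)$ for $k\ge1$, and singularity gives $\norm{K_0^k}_{1\to1}=2$. Hence a unimodular multiple $K$ of $K_0$ has $1$ in its spectrum on $L^1(\bbS)$, while $\norm K_{2\to2}=\eps$.

To obtain~\eqref{eq:decay}, it is enough that some power of $K$ maps $L^s$ to $L^2$. By duality, this follows from the known fact~\cite{Bonami} that, for $2\le q<\infty$ and small $a$, convolution with $\mu_a$ maps $L^2$ to $L^q$. We recall how to derive it from Bonami's inequality
\[
  \Bigl(\mathbb E\Bigl\lvert\sum_Sc_S\prod_{j\in S}\omega_j\Bigr\rvert^q\Bigr)^{2/q}\le\sum_S(q-1)^{\abs S}\abs{c_S}^2
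\]
for independent random signs $\omega_j$. Let $\mu_{a,\omega}$ be the Riesz product with $a\omega_j$ in place of $a$ in the $j$th factor. For $a\le\frac14$ we have $\mu_a=\mu_{1/2,\omega}*\mu_{2a,\omega}$, so $\norm{\mu_a*f}_q^q\le\mathbb E\norm{\mu_{2a,\omega}*f}_q^q$ for every trigonometric polynomial $f$. Let $f_S$ be the part of $f$ with frequencies $\sum_{j\in S}\pm4^j$. Then $\norm{f_S}_\infty^2\le2^{\abs S}\norm{f_S}_2^2$. Apply Bonami's inequality at each point $\xi$ with $c_S=(2a)^{\abs S}f_S(\xi)$. This gives $\norm{\mu_a*f}_q\le\norm f_2$ as soon as $8a^2(q-1)\le1$.
\end{proof}

\section{BIBO stable systems with exponentially growing semigroups}
\label{sec:examples}

We now insert the multiplier into a transport equation on the circle that is controlled at one point:
\[
  \partial_tx(t)=-\partial_\xi x(t)+\alpha(2K-\id)x(t)+\delta_0u(t),\qquad y(t)=x(t).
\]
The transport term spreads the input of one time period over the circle. Inputs in $L^p$ therefore reach every state. Inputs in $L^s$ with $s>p$ only reach states on which the damping dominates.

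\begin{theorem}\label{thm:single-input}
Let $p\in[1,\infty)$ with $p\ne2$. There is a full-state node with $U=\bbC$ and $X=Y=L^p(\bbS)$ that has the following properties.
\begin{enumerate}[\upshape (a)]
  \item The operator $A$ generates a $C_0$-group with $\omega_0(\bbT)>0$.
  \item The node is exactly $L^p$-controllable in time $1$, and exactly $L^r$-observable in every time for every $r\in[1,\infty]$.
  \item The input-output map is bounded from $L^s(\bbR_+)$ to $L^q(\bbR_+;Y)$ whenever $p<s\le q\le\infty$. In particular, the node is $L^\infty$-BIBO stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$ from Theorem~\ref{thm:multiplier} with $\eps=\frac14$. Put $Q=\alpha(2K-\id)$, where $\alpha>0$ is so small that $\norm Q<\log2$. Let $A=-\partial_\xi+Q$ with domain $W^{1,p}(\bbS)$. Since $Q$ commutes with translations, $A$ generates the group
\[
  \bbT(t)f=(e^{tQ}f)(\cdot-t).
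\]
A bounded perturbation does not change the extrapolation space, so $X_{-1}$ is the space of distributions $(1+\partial_\xi)L^p(\bbS)$. It contains $\delta_0=(1+\partial_\xi)b$, where $b(\xi)=e^{-\xi}/(1-e^{-1})$ on $[0,1)$. Set $Bv=v\delta_0$.

(a) Since $\alpha\in\sigma(Q)$, we have $\norm{\bbT(t)}=\norm{e^{tQ}}\ge e^{\alpha t}$ for $t\ge0$.

(b) Observability holds because $\bbT$ is a group. For $0<t\le1$ and $u\in L^p([0,t])$, define $w\in L^p(\bbS)$ by $w(\xi)=u(t-\xi)\one_{(0,t)}(\xi)$ for $\xi\in[0,1)$. Fourier coefficients are continuous functionals on $X_{-1}$, and the $l$th coefficient of $\Phi_tu$ equals
\[
  \int_0^te^{\xi(\widehat Q(l)-2\pi il)}u(t-\xi)\dx\xi
  =\sum_{k\ge0}\frac{\widehat Q(l)^k}{k!}\int_0^1\xi^kw(\xi)e^{-2\pi il\xi}\dx\xi .
\]
Consequently,
\begin{equation}\label{eq:Phi}
  \Phi_tu=\sum_{k\ge0}\frac1{k!}\,Q^k(\xi^kw),
\end{equation}
and the series converges absolutely in $L^p(\bbS)$. Hence $B$ is $L^p$-admissible. For $t=1$, the map $u\mapsto w$ is a surjective isometry, and
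\[
  \norm{\Phi_1u-w}_p\le(e^{\norm Q}-1)\norm w_p .
\]
As $e^{\norm Q}-1<1$, the operator $\Phi_1\colon L^p([0,1])\to X$ is an isomorphism.

(c) Fix $s>p$. By~\eqref{eq:decay}, for $\sigma\ge0$,
\[
  \norm{e^{\sigma Q}}_{s\to p}\le ce^{-\alpha\sigma}\sum_{k\ge0}\frac{(2\alpha\sigma)^k}{k!}\,4^{-k}=ce^{-\alpha\sigma/2}.
\]
Together with~\eqref{eq:Phi}, this gives, for $0<t\le1$ and $u\in L^s([0,t])$,
\[
  \norm{\bbT(\sigma)\Phi_tu}_p\le\sum_{k\ge0}\frac{\norm Q^k}{k!}\norm{e^{\sigma Q}(\xi^kw)}_p\le ce^{-\alpha\sigma/2}\norm u_s .
\]
Now let $u\in L^s(\bbR_+)$ and $t\in[n,n+1]$ with $n\in\bbN_0$. By~\eqref{eq:composition},
\[
  y(t)=\Phi_{t-n}\bigl(u(n+\cdot)\bigr)+\sum_{j=0}^{n-1}\bbT(t-j-1)\Phi_1\bigl(u(j+\cdot)\bigr),
\]
and thus
\[
  \sup_{t\in[n,n+1]}\norm{y(t)}_p\le c\sum_{j=0}^ne^{-\alpha(n-j)/2}\norm u_{L^s([j,j+1])}.
\]
By Young's inequality, the right-hand side is a sequence in $\ell^s\subseteq\ell^q$ of norm at most $c\norm u_s$. This proves the first assertion. The second follows from the case $s=q=\infty$ by causality.
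\end{proof}

\begin{remark}
Theorem~\ref{thm:single-input} also marks the limit of~\cite[Proposition~3.9]{AW}. For $q<\infty$, that result derives exponential stability from $L^p$-null-controllability and $L^q$-final observability, provided that inputs in $L^p(\bbR_+;U)$ have outputs in $L^q(\bbR_+;Y)$. If $p\ne2$ and $p<q$, it is not enough to assume the last property for inputs in $L^s(\bbR_+;U)$, even for all $s\in(p,q]$ at once.
\end{remark}

For $p=2$ there is no single-input counterexample, as we show in the next section. With a non-Hilbertian input space, however, an elementary one exists. The use of translations on a space built from two weighted Lebesgue norms is borrowed from Greiner, Voigt, and Wolff~\cite{GVW}.

\begin{example}[Exact $L^2$-controllability and BIBO stability without exponential stability]\label{ex:two}
Let $2<q<\infty$. Let $X_{\mathrm u}$ and $X_{\mathrm s}$ be the weighted Lebesgue spaces on $\bbR$ with norms
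\[
  \norm f_{\mathrm u}=\norm{e^{2\abs\xi}f}_2,\qquad\norm f_{\mathrm s}=\norm{e^{-\xi}f}_q .
\]
Let $X=X_{\mathrm u}+X_{\mathrm s}$ with the norm $\inf\{\norm{f_1}_{\mathrm u}+\norm{f_2}_{\mathrm s}:f=f_1+f_2\}$. The translations $\bbT(t)f=f(\cdot-t)$ form a $C_0$-group on all three spaces, and $\norm{\bbT(t)f}_{\mathrm s}=e^{-t}\norm f_{\mathrm s}$. Take $U=\ell^2(\bbZ)\oplus X_{\mathrm s}$. This space is isomorphic to $L^q([0,1])$, since the latter contains a complemented copy of $\ell^2$. For $u=(v,g)\in L^2([0,t];U)$, put
\[
  \Phi_tu=\sum_{n\in\bbZ}e^{-2\abs n}v_n(t+n-\cdot)\one_{(n,n+t)}+\int_0^t\bbT(t-\sigma)g(\sigma)\dx\sigma .
\]
These operators are bounded into $X$ and satisfy~\eqref{eq:composition}. By Weiss's representation theorem~\cite[Theorem~3.9]{Weiss}, every such family consists of the input maps of an $L^2$-admissible operator $B\in\calL(U,X_{-1})$. Here, formally, $B(v,g)=\sum_ne^{-2\abs n}v_n\delta_n+g$. Consider the associated full-state node. It is exactly $L^r$-observable for all $r$.

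For $t=1$, the first term in $\Phi_tu$ maps $L^2([0,1];\ell^2(\bbZ))$ onto $X_{\mathrm u}$. The second term equals any given $f\in X_{\mathrm s}$ if we choose $g(\sigma)=\bbT(\sigma-1)f$. Hence the node is exactly $L^2$-controllable in time~$1$.

If $t\le1$ and $\norm u_\infty\le1$, the first term is bounded almost everywhere by $e^{2-2\abs\xi}$, and this function belongs to $X_{\mathrm s}$. Thus $\norm{\Phi_tu}_{\mathrm s}\le c\norm u_\infty$ for $t\le1$. By~\eqref{eq:composition} and the exponential decay on $X_{\mathrm s}$, such an estimate holds uniformly for all $t>0$. So the node is $L^\infty$-BIBO stable.

Finally, $f_\delta=\delta^{-1/2}\one_{(0,\delta)}$ satisfies $\norm{f_\delta}_X\le e^{2\delta}$. If $t\ge0$ and $\bbT(t)f_\delta=f_1+f_2$, then H\"older's inequality gives
\[
  1=\delta^{-1/2}\int_t^{t+\delta}(f_1+f_2)\dx\xi
  \le e^{-2t}\norm{f_1}_{\mathrm u}+e^{t+\delta}\delta^{1/2-1/q}\norm{f_2}_{\mathrm s}.
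\]
Hence $\norm{\bbT(t)f_\delta}_X\ge e^{2t}$ for small $\delta$, and letting $\delta\downarrow0$ yields $\norm{\bbT(t)}\ge e^{2t}$.
\end{example}

\section{Conditions that restore exponential stability}
\label{sec:positive}

We turn to the cases in which~\eqref{eq:Ip} holds for finite $p$. The weaker notion of BIBO stability is sufficient here.

\begin{theorem}\label{thm:positive}
Let $p\in[1,\infty)$ and $r\in[1,\infty]$. Let $\sysnode$ be a $\mathrm C^\infty$-BIBO stable system node that is $L^p$-null-controllable and $L^r$-finally observable in finite time. Then $\bbT$ is exponentially stable in each of the following cases.
\begin{enumerate}[\upshape (a)]
  \item $X$ is a Hilbert space, or $p=2$ and $U$ is a Hilbert space.
  \item $p>1$, $\dim U<\infty$, and $X$ has no complemented subspace isomorphic to $\ell^p$.
  \item $p>1$, $\dim U<\infty$, and $\dim Y<\infty$.
\end{enumerate}
\end{theorem}

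For $L^2$-well-posed systems in which $U$, $X$, and $Y$ are all Hilbert spaces, and with $p=r=2$, part~(a) follows from~\cite{WeissRebarber}. Our proof of~(a) adapts the usual proof of the Gearhart--Pr\"uss theorem. Parts~(b) and~(c) use the disjointification technique of Kadec and Pe\l czy\'nski~\cite{KP}.

Until the theorem is proved, we keep the assumptions that precede~(a)--(c), and we fix a time $\tau$ for both null-controllability and final observability. By the closed graph theorem,
\begin{equation}\label{eq:lift}
  \Phi_\tau^{-1}\bbT(\tau)\colon X\to L^p([0,\tau];U)/\ker\Phi_\tau
\end{equation}
is bounded. So every $x\in X$ admits an input $u$ with $\Phi_\tau u=\bbT(\tau)x$ and $\norm u_p\le c\norm x$. We also use the Datko--Pazy theorem~\cite[Theorem~V.1.8]{EngelNagel}: a $C_0$-semigroup is exponentially stable if, for some $q\in[1,\infty)$, all its orbits lie in $L^q(\bbR_+;X)$.

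\subsection{Resolvent estimates and Hilbert spaces}

\begin{lemma}\label{lem:resolvent}
There is $c>0$ such that
\begin{equation}\label{eq:state-bound}
  \norm{\bbT(\tau)\Phi_tu}\le c\norm u_\infty\qquad\text{for all }t>0\text{ and }u\in L^\infty([0,t];U).
\end{equation}
Moreover, $\bbC_0\subseteq\rho(A)$ and the resolvent of $A$ is bounded on $\bbC_0$.
\end{lemma}

\begin{proof}
If $u\in\mathrm C_c^\infty((0,t);U)$, then $\Phi_tu\in X_1$, and the classical output satisfies $y(t+\cdot)=\Psi_\tau\Phi_tu$ on $[0,\tau]$. Final observability and BIBO stability give~\eqref{eq:state-bound} for such $u$. Every $u\in L^\infty([0,t];U)$ is an $L^p$-limit of such inputs with supremum norm at most $\norm u_\infty$. Hence admissibility gives~\eqref{eq:state-bound} in general.

Let $\lambda\in\bbC_0\cap\rho(A)$ and write $R=(\lambda-A_{-1})^{-1}$. The constants below do not depend on $\lambda$. For $v\in U$, put
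\[
  z_t=\bbT(\tau)\int_0^te^{-\lambda\sigma}\bbT_{-1}(\sigma)Bv\dx\sigma .
\]
By~\eqref{eq:state-bound}, $\norm{z_{t'}-z_t}\le ce^{-t\re\lambda}\norm v$ for $t'>t\ge0$. So $z_t$ converges, as $t\to\infty$, to some $z\in X$ with $\norm z\le c\norm v$. From $z_{t+h}=z_h+e^{-\lambda h}\bbT(h)z_t$ we obtain $z-e^{-\lambda h}\bbT(h)z=z_h$. Dividing by $h$ and letting $h\downarrow0$ in $X_{-1}$ gives $(\lambda-A_{-1})z=\bbT_{-1}(\tau)Bv$. Therefore $\norm{\bbT(\tau)RB}_{\calL(U,X)}\le c$.

Given $x\in X$, choose $u$ with $\Phi_\tau u=-\bbT(\tau)x$ and $\norm u_p\le c\norm x$, and extend it by zero. The trajectory $w(t)=\bbT(t)x+\Phi_tu$ vanishes for $t\ge\tau$. The Laplace transforms $\widehat w$ and $\widehat u$ are thus entire, and they are bounded by $c\norm x$ on $\bbC_0$. The identity $(\lambda-A_{-1})\widehat w(\lambda)=x+B\widehat u(\lambda)$ holds on a right half-plane and hence everywhere. It follows that
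\[
  \norm{\bbT(\tau)Rx}=\norm{\bbT(\tau)\widehat w(\lambda)-\bbT(\tau)RB\widehat u(\lambda)}\le c\norm x .
\]
Since $Rx=\int_0^\tau e^{-\lambda\sigma}\bbT(\sigma)x\dx\sigma+e^{-\lambda\tau}\bbT(\tau)Rx$, the resolvent is bounded on $\bbC_0\cap\rho(A)$. This non-empty open set is therefore also closed in $\bbC_0$, and so it equals $\bbC_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}(a)]
In both situations there is a factorisation $\bbT(\tau)=V_2V_1$ with $V_1\in\calL(X,H)$, $V_2\in\calL(H,X)$, and a Hilbert space $H$. In the second situation it is provided by~\eqref{eq:lift}. Fix $x\in X$ and $\omega>\max\{\omega_0(\bbT),0\}$. By the Paley--Wiener theorem, $\lambda\mapsto V_1(\lambda+\omega-A)^{-1}x$ belongs to the Hardy space $H^2(\bbC_0;H)$. The resolvent identity gives
\[
  V_1\bbT(\tau)(\lambda-A)^{-1}x=\bigl[V_1\bigl(\id+\omega(\lambda-A)^{-1}\bigr)V_2\bigr]\,V_1(\lambda+\omega-A)^{-1}x .
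\]
By Lemma~\ref{lem:resolvent}, the bracket is bounded and analytic on $\bbC_0$. Hence the left-hand side also belongs to $H^2(\bbC_0;H)$, and so $V_1\bbT(\tau+\cdot)x\in L^2(\bbR_+;H)$. Applying $V_2$ yields $\bbT(2\tau+\cdot)x\in L^2(\bbR_+;X)$. The Datko--Pazy theorem completes the proof.
\end{proof}

\subsection{Finite-dimensional input spaces}

We first recall the disjointification argument of~\cite{KP}.

\begin{lemma}\label{lem:disjoint}
Let $1\le q<\infty$ and $\delta>0$, and let $E$ be a Banach space. Suppose that $(\phi_n)$ is bounded in $L^q([0,\tau];E)$ and that $\norm{\phi_n}_1\to0$. After passing to a subsequence, there are pairwise disjoint sets $E_n\subseteq[0,\tau]$ with $\norm{\phi_n\one_{E_n^c}}_q\le\delta2^{-n}$. In particular, $\norm{\sum_na_n\phi_n}_q\le c\norm a_q$ for all finitely supported sequences $a$.
\end{lemma}

\begin{proof}
The sets $G_n=\{t:\norm{\phi_n(t)}>\norm{\phi_n}_1^{1/2}\}$ satisfy $\abs{G_n}\to0$ and $\norm{\phi_n\one_{G_n^c}}_\infty\to0$. By absolute continuity of the integrals of $\norm{\phi_n(\cdot)}^q$, the sets $E_n=G_n\setminus\bigcup_{m>n}G_m$, formed along a sufficiently sparse subsequence, have the required property. The last assertion follows from their disjointness and the triangle inequality.
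\end{proof}

The next lemma shows that an instability which bounded inputs do not detect must be excited by inputs that concentrate on small sets.

\begin{lemma}\label{lem:ellp}
Suppose that $p>1$, that $\dim U<\infty$, and that $\bbT$ is not exponentially stable. Then there are $W\in\calL(X,\ell^p)$ and a bounded sequence $(u_n)$ in $L^p([0,\tau];U)$, supported on pairwise disjoint sets $E_n$, such that $WV$ is invertible on $\ell^p$, where
\[
  V\colon\ell^p\to X,\qquad Va=\bbT(\tau)\Phi_\tau\sum_na_nu_n .
\]
\end{lemma}

\begin{proof}
Write $T=\bbT(\tau)$ and $\Phi=\Phi_\tau$. A spectral value $\mu$ of $T$ of maximal modulus satisfies $\abs\mu\ge1$, and it is an approximate eigenvalue of $T'$. Choose unit vectors $x_n'\in X'$ with $T'x_n'-\mu x_n'\to0$, and set
\[
  \phi_n=\Phi'T'x_n'\in L^{p'}([0,\tau];U').
\]
Boundedness of~\eqref{eq:lift} gives
\begin{equation}\label{eq:dual-obs}
  \norm{T'x'}\le c\norm{\Phi'x'}_{p'}\qquad(x'\in X').
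\end{equation}
Applying this to $T'x_n'$, we find $\kappa>0$ with $\norm{\phi_n}_{p'}\ge2\kappa$ for all large $n$.

Next, apply~\eqref{eq:state-bound} to a concatenation of $m$ inputs $v_j\in L^\infty([0,\tau];U)$ with $\norm{v_j}_\infty\le1$. This gives $\norm{\sum_{j=1}^mT^j\Phi v_j}\le c$, with $c$ independent of $m$. Testing against $x_n'$ and taking the supremum over the $v_j$, we obtain
\[
  \sum_{j=1}^m\norm{\Phi'(T')^jx_n'}_1\le c .
\]
For each $j$ we have $\Phi'(T')^jx_n'-\mu^{j-1}\phi_n\to0$. Hence $m\limsup_n\norm{\phi_n}_1\le c$ for all $m$, which means that $\norm{\phi_n}_1\to0$.

By Lemma~\ref{lem:disjoint}, we may pass to a subsequence and find disjoint sets $E_n$ such that
\[
  \norm{\phi_n\one_{E_n^c}}_{p'}\le\kappa2^{-n-1},\qquad
  \norm{\phi_n\one_{E_n}}_{p'}\ge\kappa,\qquad
  \norm{(T')^2x_n'-\mu^2x_n'}\le2^{-n}.
\]
For finitely supported $a$, it follows from~\eqref{eq:dual-obs} that
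\[
  \Bigl\lVert\sum_na_nx_n'\Bigr\rVert
  \le\Bigl\lVert(T')^2\sum_na_nx_n'\Bigr\rVert+\norm a_\infty
  \le c\Bigl\lVert\sum_na_n\phi_n\Bigr\rVert_{p'}+\norm a_\infty
  \le c\norm a_{p'} .
\]
Thus $Wx=(\duality{x_n'}{x})_n$ defines a bounded operator from $X$ to $\ell^p$. Choose $u_n$ supported on $E_n$ with $\duality{\phi_n}{u_n}=1$ and $\norm{u_n}_p\le1/\kappa$. Then $V$ is bounded, and
\[
  \abs{(WVa)_m-a_m}=\Bigl\lvert\Bigl\langle\phi_m\one_{E_m^c},\sum_na_nu_n\Bigr\rangle\Bigr\rvert\le2^{-m-1}\norm a_p\qquad(m\ge1).
\]
Hence $\norm{WV-\id}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}(b) and~(c)]
(b) If $\bbT$ is not exponentially stable, the operator $V$ in Lemma~\ref{lem:ellp} is an isomorphic embedding of $\ell^p$, and $V(WV)^{-1}W$ is a projection onto its range.

(c) By~\cite[Theorem~3.4 and Proposition~3.8]{SWZ}, a $\mathrm C^\infty$-BIBO stable node with finite-dimensional $U$ and $Y$ acts on smooth compactly supported inputs by convolution with a finite matrix-valued measure. Young's inequality therefore gives
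\begin{equation}\label{eq:young}
  \sum_{j\ge0}\norm{\Psi_\tau\bbT(j\tau)\Phi_\tau u}_s^s\le c\norm u_s^s
  \qquad\bigl(s\in\{1,p\},\ u\in\mathrm C_c^\infty((0,\tau);U)\bigr).
\end{equation}

If $r\le p$, we argue as in~\cite[Proposition~3.9]{AW}. Final observability and~\eqref{eq:young} with $s=p$ give $\sum_{j\ge1}\norm{\bbT(j\tau)\Phi_\tau u}^p\le c\norm u_p^p$. By density this holds for all $u\in L^p([0,\tau];U)$. Null-controllability then yields $\sum_j\norm{\bbT(j\tau)x}^p<\infty$ for every $x\in X$, and the Datko--Pazy theorem applies.

Now let $r>p$, and suppose that $\bbT$ is not exponentially stable. Take $u_n$, $E_n$, and $V$ from Lemma~\ref{lem:ellp}. The functions $y_n=\Psi_\tau\Phi_\tau u_n$ are bounded in $L^r([0,\tau];Y)$, and final observability gives
\begin{equation}\label{eq:lower}
  \norm a_p\le c\norm{Va}\le c\Bigl\lVert\sum_na_ny_n\Bigr\rVert_r
\end{equation}
for finitely supported $a$. Since the $E_n$ are disjoint, $\abs{E_n}\to0$, and hence $\norm{u_n}_1\to0$. By~\eqref{eq:young} with $s=1$ and density, also $\norm{y_n}_1\to0$. If $r<\infty$, Lemma~\ref{lem:disjoint} provides a subsequence along which the right-hand side of~\eqref{eq:lower} is at most $c\norm a_r$. This is impossible because $r>p$.

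If $r=\infty$, admissibility implies $\norm{Cx}\le\norm{\Psi_\tau x}_\infty\le c\norm x$ for $x\in X_1$. Thus $C$ extends to a bounded operator on $X$, and $C\Phi_{2\tau}$ is given by integration against a matrix-valued function $k\in L^{p'}([0,2\tau];\calL(U,Y))$. For $\sigma\in[0,\tau]$ we have $y_n(\sigma)=C\Phi_{2\tau}(u_n(\cdot-\tau+\sigma))$, where $u_n$ is extended by zero. Therefore
\[
  \norm{y_n}_\infty\le\norm{u_n}_p\sup_{\abs E\le\abs{E_n}}\norm{k\one_E}_{p'}\longrightarrow0,
\]
which again contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{The exact range of exponents}

Combining the examples with the positive results gives the classification announced in the introduction.

\begin{theorem}\label{thm:range}
Let $p\in[1,\infty]$.
\begin{enumerate}[\upshape (a)]
  \item Implication~\eqref{eq:Ip} holds for all system nodes if and only if $p=\infty$.
  \item Let $U\ne\{0\}$ be a Hilbert space. Implication~\eqref{eq:Ip} holds for all system nodes with input space $U$ if and only if $p\in\{2,\infty\}$.
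  \item Let $p,q\in(1,\infty)$. Implication~\eqref{eq:Ip} fails for some system node with finite-dimensional input space and state space $L^q([0,1])$ if and only if $p=q\ne2$.
\end{enumerate}
All three statements remain true if exact controllability and exact observability are assumed in~\eqref{eq:Ip}.
\end{theorem}

\begin{proof}
The implication for $p=\infty$ is~\cite[Proposition~3.7]{AW}. Together with Theorem~\ref{thm:single-input} and Example~\ref{ex:two}, this proves~(a).

In~(b), the case $p=2$ is Theorem~\ref{thm:positive}(a). For finite $p\ne2$, compose the control operator in Theorem~\ref{thm:single-input} with a non-zero bounded functional on $U$. The resulting full-state node is still exactly $L^p$-controllable, exactly observable, and $L^\infty$-BIBO stable.

In~(c), the counterexample for $p=q\ne2$ is Theorem~\ref{thm:single-input}. If $p=2$, Theorem~\ref{thm:positive}(a) applies after an equivalent renorming of $U$. If $p\notin\{2,q\}$, then $L^q([0,1])$ has no complemented subspace isomorphic to $\ell^p$ by~\cite[Section~6.4]{AlbiacKalton}, and Theorem~\ref{thm:positive}(b) applies.

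The final assertion holds because all the counterexamples are exactly controllable and exactly observable.
\end{proof}

\begin{remark}
The proof of~(b) shows that, for finite $p\ne2$, implication~\eqref{eq:Ip} fails for every non-zero Banach input space. For a fixed input space, only the case $p=2$ is therefore not completely settled. Example~\ref{ex:two} rules out $U=L^q([0,1])$ for $2<q<\infty$, but we do not know whether $(\mathrm I_2)$ fails for every $U$ that is not isomorphic to a Hilbert space. We also leave open whether Theorem~\ref{thm:positive}(b) and~(c) extend to $p=1$.
\end{remark}

\end{document}
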